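\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\MM}{\mathfrak{M}_n}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf Heterogeneity Breaks the Sparsity Barrier in High-Dimensional Expected Shortfall Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
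Expected shortfall regression describes how covariates affect the tail average of a response. It requires a preliminary quantile regression, whose squared error confines existing debiased inference with $p\gg n$ covariates to sparsity $s\log p=o(\sqrt n)$. We show that heterogeneity decides whether this barrier is real. Suppose the model is linear at quantile levels near the target level. Without heterogeneity in a continuous covariate, no estimator passes the barrier in the minimax sense, even for a known design. If one continuous covariate has a quantile slope that varies with the level, the quantile bias can be removed to every order and from every coefficient, including those of binary covariates. For a known design and a quantile function with $\nu\ge2$ derivatives, the minimax rate then changes from $n^{-1/2}+s\log(p)/n$ to $n^{-1/2}+\{s\log(p)/(n\log n)\}^{(\nu+1)/2}$. We construct an estimator that attains this rate, allows the design to be estimated, and gives root-$n$ confidence intervals. For smooth error distributions, the sparsity may be any power of $n$ below one. The same construction gives the exact minimax rate for a quantile regression coefficient.
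\end{abstract}

\section{Introduction}

Regression methods for tails are used when covariates are expected to act differently on different parts of an outcome distribution. In the health disparity study of Zhang, He, Tan and Zhou (2025), ethnic groups with similar median cotinine levels differ in the upper tail, and the comparison must be adjusted for several hundred covariates. Such heterogeneity is the usual reason for a tail analysis. This article shows that it also carries information, enough to change the rate at which tail effects can be estimated.

For a random variable $Y$ with quantile function $\cQ_u(Y)$, the lower expected shortfall (ES) at level $\tau$ is
\[
\cS_\tau(Y)=\frac1\tau\int_0^\tau \cQ_u(Y)\,du .
\]
It is not elicitable by itself (Gneiting, 2011), but it is elicitable together with the quantile (Fissler and Ziegel, 2016). ES regression therefore carries a quantile regression as a nuisance, fitted either jointly (Dimitriadis and Bayer, 2019) or in a first step (Barendse, 2020; He, Tan and Zhou, 2023).

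Zhang et al.\ (2025) developed the two-step method for $s$-sparse models with $p\gg n$. Their debiased estimator is asymptotically normal if $\max(s,s_0)\log p=o(\sqrt n)$, where $s_0$ is the sparsity of a projection among the covariates. Later methods for streaming and heavy-tailed data (Rao et al., 2026; Wang et al., 2026) retain the second-order quantile remainder behind this condition. Inference for sparse quantile regression has a similar restriction (Belloni, Chernozhukov and Kato, 2019). In mean regression, the restriction comes from ignorance of the design and disappears when the covariance is known (Cai and Guo, 2017; Javanmard and Montanari, 2018). In ES regression, the quantile step leaves a bias of order $s\log(p)/n$ even for a known design. We ask whether this is an unavoidable price of non-elicitability.

The answer depends on heterogeneity. Let $V$ be one continuous covariate, with quantile slope $\beta_V(u)$, and consider models in which $\beta_V'(\tau)\ge\kappa$. Suppose the quantile function is linear in the covariates and has $\nu\ge2$ derivatives at levels near $\tau$. For a known design, large $p$ and $s\log p\gg\sqrt n$, we prove that an ES coefficient is root-$n$ estimable \emph{if and only if}
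\[
\kappa \text{ is bounded away from zero}\qquad\text{and}\qquad s\log p=O\big(n^{\nu/(\nu+1)}\log n\big).
\]
The case $\nu=2$ corresponds to the usual Lipschitz conditional density, and already raises the sparsity exponent from $1/2$ to $2/3$. The covariate $V$ need not be the covariate of interest, which may be a group indicator. Our estimator attains the exact minimax rate, including the logarithm. It uses lasso fits followed by finitely many explicit updates. When the design is estimated, the only added error is a product of first-stage errors, as in mean regression.

Several earlier ideas are related. Higher-order influence functions (Robins et al., 2008) and the jackknife (Lin et al., 2024) estimate a quadratic bias and subtract it. Our lower bound shows that no general correction can do this for large $p$ without further structure. Mackey, Syrgkanis and Zadik (2018) and Jin, Mackey and Syrgkanis (2025) obtain higher-order orthogonal moments in partially linear mean regression from non-Gaussian treatment noise. Bonhomme, Jochmans and Weidner (2024) obtain them from a parametric likelihood. Here they come from heterogeneity, and the error distribution is unknown. Hausman et al.\ (2021) showed that a continuous covariate with a monotone quantile coefficient identifies a linear quantile model whose response is measured with error. Beran and Hall (1992) recovered moments of random coefficients by polynomial regression. In the spirit of these two papers, we treat first-stage error as measurement error in the response and remove it with polynomial weights.

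\section{Preliminaries}

We observe $n$ independent copies of $(Y,X)\in\mathbb R\times\mathbb R^p$. Write $X=(V,W^\T)^\T$, where $V$ is a scalar and $W$ contains the intercept, and split coefficient vectors as $b=(b_V,b_W^\T)^\T$. Fix $\tau$ and an interval $\cU=[\tau-h_0,\tau+h_0]\subset(0,1)$. We assume
\begin{equation}\label{model}
\cQ_u(Y|X)=X^\T\beta(u)\quad(u\in\cU),\qquad \cS_\tau(Y|X)=X^\T\theta^* .
\end{equation}
Equivalently, the joint linear quantile and ES model holds at each level in $\cU$. Quantiles outside $\cU$ need not be linear. Put $\beta^*=\beta(\tau)$, $\eta=\beta'(\tau)$, $\varepsilon=Y-X^\T\beta^*$ and $\varepsilon_-=\min(\varepsilon,0)$. Let $F$ be the conditional distribution function of $\varepsilon$ given $X$.

The two-step method uses the surrogate response $Z(b)=\min(Y-X^\T b,0)+\tau X^\T b$. Its residual at the truth is $e=Z(\beta^*)-\tau X^\T\theta^*=\varepsilon_--E(\varepsilon_-|X)$. Differentiation in $X^\T b$ gives
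\begin{equation}\label{bias}
E\{Z(b)|X\}-\tau X^\T\theta^*=-\int_0^{X^\T(b-\beta^*)}\{F(x)-\tau\}\,dx .
\end{equation}
Let $j$ be the coordinate of interest, and let $\omega=X_j-X_{-j}^\T\gamma^*$ be the residual from the population least squares projection of $X_j$ on the other covariates. With $\sigma_\omega^2=E\omega^2$,
\begin{equation}\label{proj}
E(\omega X^\T v)=\sigma_\omega^2v_j\qquad\text{for all }v\in\mathbb R^p .
\end{equation}
Given lasso estimators, and writing $\Pn$ for a sample average, the debiased estimator of Zhang et al.\ (2025) is
\begin{equation}\label{old}
\hat\theta_j+\frac{\Pn[\hat\omega\{Z(\hat\beta)-\tau X^\T\hat\theta\}]}{\tau\,\Pn(\hat\omega X_j)} .
\end{equation}
By \eqref{bias}, its remainder contains a term that is quadratic in $\hat\beta-\beta^*$.

\section{Methodology}

\subsection{Proposed method}

Let $s\ge1$ be an upper bound on the sparsity. Throughout, for a fixed $\epsilon\in(0,1)$,
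\begin{equation}\label{regime}
n\le p\le\exp(\sqrt n),\qquad s\log p\le n^{1-\epsilon},\qquad \delta:=\sqrt{s\log(p)/n}.
\end{equation}
With constants $C_0,c_1,C_1$ to be specified, the tuning parameters are $\lambda=C_0\sqrt{\log(p)/n}$ and
\[
h=\delta^{1/2},\qquad(\ell_1,m_1)=\big(\delta^{3/4},\lceil8/\epsilon\rceil\big),\qquad(\ell_2,m_2)=\big(C_1\delta/\sqrt{\log n},\lceil c_1\log n\rceil\big).
\]
Split the sample into a training half and an evaluation half, and split the training half into $2m_1+2$ equal blocks, ignoring rounding. Below, $\Pn$ is the average over the block or half in use.

\medskip\noindent{\sc Step 1 (Initial estimators).}
Let $\rho_u(x)=\{u-\one(x<0)\}x$. On the first block compute
\[
\hat\beta(u)\in\argmin_b\big\{\Pn\rho_u(Y-X^\T b)+\lambda\|b\|_1\big\},\qquad u\in\{\tau,\tau+h\}.
\]
Put $\hat\beta=\hat\beta(\tau)$ and $\hat\eta=\{\hat\beta(\tau+h)-\hat\beta\}/h$. Let $\hat\zeta$ be $W^\T\hat\eta_W/\hat\eta_V$ truncated at $\pm(1+K/\kappa)$, where $K$ and $\kappa$ are the constants of Section~\ref{sec:theory}. Take $\hat\zeta=0$ if $\hat\eta_V=0$. Set
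\[
\hat z=V+\hat\zeta .
\]
From the same block, or from external covariate data, obtain estimators $\hat\gamma$ of $\gamma^*$ and $\hat\mu_W$ of the conditional law $\mu_W$ of $V$ given $W$. On the second block compute
\[
\hat\theta\in\argmin_\theta\big[\tfrac12\Pn\{Z(\hat\beta)-\tau X^\T\theta\}^2+\tau\lambda\|\theta\|_1\big].
\]

\noindent{\sc Step 2 (Weights and scores).}
For $m\ge1$ let $\Gamma_m=\{E(V^{i+l}|W)\}_{0\le i,l\le m+1}$ and
\[
(\pi_0,\ldots,\pi_{m+1})^\T=\Gamma_m^{-1}(1,V,\ldots,V^{m+1})^\T .
\]
Thus $E(\pi_iV^l|W)=\one(i=l)$ for $0\le i,l\le m+1$. Define
\begin{equation}\label{weight}
\Omega_m=\hat z^{\,m}\big\{a_0\pi_m+(a_1-m\hat\zeta a_0)\pi_{m+1}\big\},\qquad a_0=E(\omega|W),\quad a_1=E(\omega V|W).
\end{equation}
Let $\Omega_m^\circ$ be the same expression with $(a_0,a_1)=(0,1)$. The feasible weights $\hat\Omega_m$ and $\hat\Omega_m^\circ$ use $(\hat\gamma,\hat\mu_W)$ in place of $(\gamma^*,\mu_W)$. In them, the eigenvalues of the estimated $\Gamma_m$ are raised to at least $c_0^m$, with $c_0$ as in Lemma~\ref{lem:weights}.

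Let $k$ be an even real Schwartz function whose Fourier transform is supported in $[-1,1]$ and equals one near the origin. Define the smoothed ES and quantile scores
\begin{align*}
Z_\ell(b)&=\int\min(Y-X^\T b-\ell\hat zx,0)\,k(x)\,dx+\tau X^\T b,\\
R_\ell(b)&=\hat z\int\{\one(Y\le X^\T b+\ell\hat zx)-\tau\}\,k(x)\,dx .
\end{align*}
For a family of scores $H_\bullet=(H_\ell)$, put
\begin{equation}\label{twoscale}
T[H_\bullet]=\Omega_{m_1}H_{\ell_1}+\Omega_{m_2}(H_{\ell_2}-H_{\ell_1}).
\end{equation}
Define $T^\circ$, $\hat T$ and $\hat T^\circ$ in the same way from the corresponding weights.

\medskip\noindent{\sc Step 3 (Refining one quantile coefficient).}
Start from $b=\hat\beta$ and apply the update
\[
b_V\leftarrow b_V-\hat\eta_V\,\Pn\hat T^\circ[R_\bullet(b)]
\]
$m_1$ times, each time on a new block. Call the resulting vector $\check\beta$.

\medskip\noindent{\sc Step 4 (Debiasing).}
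On the evaluation half compute
\begin{equation}\label{new}
\hat\theta_j+\frac{\Pn\hat T[Z_\bullet(\check\beta)-\tau X^\T\hat\theta]}{\tau\,\Pn(\hat\Omega_{m_1}X_j)} .
\end{equation}
Exchange the halves and average the two results, as in Chernozhukov et al.\ (2018). This is the proposed estimator $\tilde\theta_j$.

The same ingredients give an estimator $\tilde\beta_j$ of the quantile coefficient. If $X_j=V$, take $\tilde\beta_j=\check\beta_V$. Otherwise start from $b=\check\beta$, apply
\begin{equation}\label{qupdate}
b_j\leftarrow b_j-\hat\eta_V\,\Pn\hat T[R_\bullet(b)]\big/\Pn(\hat\Omega_{m_1}X_j)
\end{equation}
once on each of the $m_1$ remaining blocks, and let $\tilde\beta_j$ be the final value.

\subsection{Motivations for the proposed method}

Under \eqref{model}, the conditional density of $\varepsilon$ at zero is $1/X^\T\eta$. When $\eta_V>0$, write
\[
X^\T\eta=\eta_Vz,\qquad z=V+\zeta,\qquad\zeta=W^\T\eta_W/\eta_V .
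\]
Suppose $b_V=\beta_V^*$, so that the first-stage error $t=X^\T(b-\beta^*)$ depends only on $W$. Then \eqref{bias} gives
\[
E\{Z(b)|X\}=\tau X^\T\theta^*-\frac{t^2}{2\eta_V}\cdot\frac1z+\cdots,
\]
and the later terms involve higher powers of $1/z$. For fixed $W$, the signal is a line in $V$ and the leading bias is a hyperbola. A suitable weight can keep the first and remove the second without estimating $t$. If instead $\eta_V=0$, the leading bias is constant in $V$ and the separation fails.

The weight \eqref{weight} has this property. Conditional expectation against $\pi_i$ extracts the coefficient of $V^i$ from a polynomial of degree at most $m+1$. Since $\hat z^m=V^m+m\hat\zeta V^{m-1}+\cdots$, we obtain
\begin{equation}\label{orth}
E(\Omega_m|W)=a_0,\qquad E(\Omega_mV|W)=a_1,\qquad E(\Omega_m\hat z^{-l}|W)=0\quad(1\le l\le m).
\end{equation}
So $\Omega_m$ acts like $\omega$ on functions that are affine in $V$, and it annihilates the first $m$ negative powers of $\hat z$. The weight $\Omega_m^\circ$ extracts the slope in $V$, and Step~3 uses it to make $b_V$ nearly exact.

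Smoothing on a scale proportional to $\hat z$ makes the expansion hold in powers of $1/\hat z$, so a rough estimate of $z$ is enough. A small bandwidth reduces the smoothing bias but needs a large $m$, which makes the weight large. In \eqref{twoscale} the large weight multiplies only a small difference of scores, so the variance stays bounded.

\subsection{Variance estimation}

Let $\hat\sigma^2$ be the average, over the two choices of evaluation half, of
\[
\Pn\big(\hat T[Z_\bullet(\check\beta)-\tau X^\T\hat\theta]\big)^2\big/\big\{\tau\,\Pn(\hat\Omega_{m_1}X_j)\big\}^2 .
\]
With $\Phi$ the standard normal distribution function, the confidence interval is
\begin{equation}\label{ci}
\tilde\theta_j\pm\Phi^{-1}(1-\alpha/2)\,\hat\sigma/\sqrt n .
\end{equation}

\section{Theoretical analysis}\label{sec:theory}

We first give rates for the initial estimators and bound the bias of the new score. We then derive the expansion and limiting distribution of $\tilde\theta_j$, and finally prove matching lower bounds. Proofs are in Section~\ref{sec:proofs}.

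Fix $K\ge1$ and an integer $\nu\ge2$. Asymptotic statements hold along every sequence of distributions satisfying \eqref{regime} and the stated conditions, and hence uniformly. In the upper bounds, $E$, the norms $\|\cdot\|_{L_q}$ and the sub-Gaussian norm $\|\cdot\|_{\psi_2}$ refer to a new observation, with all estimators held fixed.

\begin{condition}\label{c:model}
Model \eqref{model} holds with $\|\theta^*\|_0\le s$ and $\|\beta(u)\|_0\le s$ for $u\in\cU$. The map $\beta(\cdot)$ has $\nu$ continuous derivatives. Almost surely, $E\{\exp(|\varepsilon_-|/K)|X\}\le2$ and
\[
X^\T\beta'(u)\ge1/K,\qquad|X^\T\beta^{(i)}(u)|\le K\qquad(u\in\cU,\ 1\le i\le\nu).
\]
\end{condition}

\begin{condition}\label{c:design}
The eigenvalues of $\Sigma=E(XX^\T)$ lie in $[1/K,K]$, and $\|X^\T v\|_{\psi_2}\le K\|v\|_2$ for all $v$.
\end{condition}

\begin{condition}\label{c:het}
We have $|V|\le1$, the law $\mu_W$ has a density bounded by $K$, and $\beta_V'(\tau)\ge\kappa$.
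\end{condition}

\begin{condition}\label{c:est}
The estimator $\hat\mu_W$ is a probability measure on $[-1,1]$. With $\mathcal W$ the Wasserstein-1 distance, $\hat\delta_X:=\|\hat\gamma-\gamma^*\|_2+\|\mathcal W(\hat\mu_W,\mu_W)\|_{L_2}=O_p(\delta_X)$ for some $\delta_X\to0$.
\end{condition}

Condition~\ref{c:het} is the heterogeneity assumption. A negative derivative is handled by changing the sign of $V$. In a linear location--scale model with a regular error density, the last requirement says that $V$ enters the scale. No other covariate has to be continuous.

Condition~\ref{c:est} concerns only the covariates, and $\delta_X=0$ for a known design. For an unknown design, suppose that $V=W^\T\alpha^*+\upsilon$ with $\upsilon$ centered and independent of $W$, and that $\alpha^*$ and $\gamma^*$ are $s_0$-sparse with $s_0\log p=o(n)$. Estimate both by the lasso. Let $\hat\mu_W$ be the empirical law of the residuals, shifted by $W^\T\hat\alpha$ and truncated to $[-1,1]$. Then
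\[
\mathcal W(\hat\mu_W,\mu_W)\le|W^\T(\hat\alpha-\alpha^*)|+\Pn|W^\T(\hat\alpha-\alpha^*)|+O_p(n^{-1/2}),
\]
so the usual lasso bounds give $\delta_X=\sqrt{s_0\log(p)/n}$.

\begin{proposition}\label{p:pilot}
Assume Conditions~\ref{c:model} and~\ref{c:design}, and let $C_0$ be a sufficiently large constant. There is a constant $M$ such that, with probability tending to one,
\begin{equation}\label{pilot}
\max_{u\in\{\tau,\tau+h\}}\|\hat\beta(u)-\beta(u)\|_2\le M\delta,\qquad\|\hat\theta-\theta^*\|_2\le M\delta .
\end{equation}
\end{proposition}

The next result is the main step. It replaces the quadratic bias in \eqref{bias} by a bound that involves the first-stage error only through one scalar. Let $\cB=\{b:\|b-\beta^*\|_2\le2M\delta\}$.

\begin{proposition}\label{p:key}
Assume Conditions~\ref{c:model}--\ref{c:het} with a fixed $\kappa>0$. Choose $c_1$ sufficiently small and then $C_1$ sufficiently large. There is a deterministic function $\Delta$ with the following properties. For large $n$, on the event \eqref{pilot} and uniformly over $b\in\cB$,
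\begin{align}
\Delta(\beta_V^*)=O(\ell_2^\nu),\qquad\Delta'(b_V)&=1/\eta_V+O(\delta),\label{k0}\\
E\,T^\circ[R_\bullet(b)]&=\Delta(b_V)+O(n^{-1}),\label{k1}\\
E\,T[R_\bullet(b)]&=\sigma_\omega^2\Delta'(b_V)(b_j-\beta_j^*)+O\big(|\Delta(b_V)|+\ell_2^\nu+n^{-1}\big),\label{k2}\\
E\,T[Z_\bullet(b)-\tau X^\T\theta^*]&=O\big(\delta|\Delta(b_V)|+\ell_2^{\nu+1}+n^{-1}\big).\label{k3}
\end{align}
\end{proposition}

The tuning constants depend only on $(K,\kappa,\tau,h_0,\epsilon)$ and the kernel. In particular, the method does not use $\nu$. Let $\Omega^*$ denote $\Omega_{m_1}$ with $\hat\zeta$ replaced by $\zeta$.

\begin{theorem}\label{t:upper}
Assume Conditions~\ref{c:model}--\ref{c:est} with a fixed $\kappa>0$, and choose the constants as above. For every coordinate $j$,
\begin{align*}
\tilde\theta_j-\theta_j^*&=\frac1{n\tau\sigma_\omega^2}\sum_{i=1}^n\Omega_i^*e_i+o_p(n^{-1/2})+O_p\bigg\{\Big(\frac{s\log p}{n\log n}\Big)^{(\nu+1)/2}+\delta\delta_X\bigg\},\\
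\tilde\beta_j-\beta_j^*&=O_p\bigg\{n^{-1/2}+\Big(\frac{s\log p}{n\log n}\Big)^{\nu/2}+\delta\delta_X\bigg\}.
\end{align*}
\end{theorem}

\begin{theorem}\label{t:clt}
In the setting of Theorem~\ref{t:upper}, $\sigma_n^2=E(\Omega^*e)^2/(\tau\sigma_\omega^2)^2$ is bounded away from zero and infinity, and $\hat\sigma/\sigma_n\to1$ in probability. If also
\[
s\log p=o\big(n^{\nu/(\nu+1)}\log n\big)\qquad\text{and}\qquad\delta\delta_X=o(n^{-1/2}),
\]
then $\sqrt n(\tilde\theta_j-\theta_j^*)/\hat\sigma\to\mathcal N(0,1)$ in distribution. The interval \eqref{ci} then has asymptotic coverage $1-\alpha$ and length $O_p(n^{-1/2})$.
\end{theorem}

In the sparse-design example, the second requirement reads $ss_0\log^2p=o(n)$. This is the usual product condition for a cross-fitted debiased lasso in mean regression.

For the lower bounds, let $\mathcal P(s,\kappa)$ be the set of laws satisfying Conditions~\ref{c:model}--\ref{c:het}, where $\kappa\in[0,1]$ may now depend on $n$. For a parameter $\vartheta$, define the minimax error
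\[
\MM(\vartheta)=\inf\Big\{r>0:\ \inf_{\hat\vartheta}\sup_{P\in\mathcal P(s,\kappa)}P\big(|\hat\vartheta-\vartheta(P)|>r\big)\le1/4\Big\},
\]
where $\hat\vartheta$ may use both the sample and the true law of $X$.

\begin{theorem}\label{t:lower}
Suppose \eqref{regime} holds, $s\to\infty$, $p\ge s^3$, and $K$ is sufficiently large in terms of $(\nu,\tau,h_0)$. Let $X_j$ be any covariate other than $V$ and the intercept. Uniformly in $\kappa\in[0,1]$,
\begin{align*}
\MM(\theta_j^*)&\gtrsim\frac1{\sqrt n}+\min\Big\{\frac{s\log p}{n},\frac1{\kappa\sqrt n}\Big\}+\Big(\frac{s\log p}{n\log n}\Big)^{(\nu+1)/2},\\
\MM(\beta_j^*)&\gtrsim\frac1{\sqrt n}+\Big(\frac{s\log p}{n\log n}\Big)^{\nu/2}.
\end{align*}
These bounds already hold for linear location--scale models with one fixed design in which $X_j$ is binary. The middle term of the first bound holds with normal errors.
\end{theorem}

\begin{corollary}\label{cor}
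Consider the setting of Theorem~\ref{t:lower}.
\begin{itemize}
\item[(i)] If $\kappa=0$, then $\MM(\theta_j^*)\asymp n^{-1/2}+s\log(p)/n$.
\item[(ii)] If $\kappa>0$ is fixed, then
\[
\MM(\theta_j^*)\asymp\frac1{\sqrt n}+\Big(\frac{s\log p}{n\log n}\Big)^{(\nu+1)/2},\qquad\MM(\beta_j^*)\asymp\frac1{\sqrt n}+\Big(\frac{s\log p}{n\log n}\Big)^{\nu/2}.
\]
\item[(iii)] If $s\log(p)/\sqrt n\to\infty$, then $\MM(\theta_j^*)=O(n^{-1/2})$ if and only if $\liminf\kappa>0$ and $s\log p=O(n^{\nu/(\nu+1)}\log n)$.
\end{itemize}
\end{corollary}

Part (i) shows that, for sub-Gaussian designs, the order of the condition on $s$ in Zhang et al.\ (2025) cannot be improved in general. The models used to prove it are heterogeneous in the binary covariate $X_j$. Heterogeneity in a group indicator alone therefore does not remove the barrier.

\section{Discussion}

The gain over \eqref{old} uses three things that \eqref{old} does not need: linearity at levels near $\tau$, a heterogeneous continuous covariate, and an estimate of that covariate's conditional law. Our results therefore complement the single-level theory and do not contain it. The heterogeneity can be checked from the data, since $\|\hat\eta-\eta\|_2=O_p(\delta^{1/2})$.

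The results are asymptotic, and we have not studied finite-sample performance. The weights can be large, and the middle term in Theorem~\ref{t:lower} shows that some variance inflation is unavoidable beyond the barrier as $\kappa\to0$. We leave open the exact dependence of the rate on a vanishing $\kappa$, the smallest attainable variance, and data-driven tuning.

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Preliminaries}

Constants $c,C$ may change from line to line, and $n$ is large. We use $n^{-1/2}\ll\delta\le n^{-\epsilon/2}$ and $n^{-1}\le\ell_2\le\delta\le\ell_1$. Each block contains a fixed fraction of the sample. The kernel satisfies $\int k=1$ and $\int x^ik(x)\,dx=0$ for $i\ge1$. Fourier inversion gives $\sup_{i\ge0}\|k^{(i)}\|_\infty\le C$.

Since $\|v\|_2^2\le KE(X^\T v)^2$, Condition~\ref{c:model} gives $\|\beta^{(i)}(u)\|_2\le K^{3/2}$ for $1\le i\le\nu$. For fixed $\kappa>0$ it follows that $K^{-5/2}\le z\le K/\kappa$ and $|\zeta|\le1+K/\kappa$. On the event \eqref{pilot},
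\begin{equation}\label{eta}
\|\hat\eta-\eta\|_2\le C(\delta/h+h)\le Ch,\qquad\|\hat\zeta-\zeta\|_{\psi_2}\le Ch,\qquad|\hat z|\le C .
\end{equation}
Also $\sigma_\omega^2\in[1/K,K]$ and $\|\gamma^*\|_2\le C$. The following lemmas are proved in Section~\ref{sec:lemmas}.

\begin{lemma}\label{lem:cdf}
Assume Condition~\ref{c:model}. For $|u-\tau|\le h_0/2$, let $F_u(t)=P\{Y-X^\T\beta(u)\le t\,|X\}$. For all real $t$,
\[
|F_u(t)-u|\le C|t|,\qquad|F_u(t)-u-t/X^\T\beta'(u)|\le Ct^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:weights}
Assume Conditions~\ref{c:design} and~\ref{c:het}. There are constants $c_0=c_0(K)\in(0,1)$ and $C_2=C_2(K,\kappa)>1$ such that $\lambda_{\min}(\Gamma_m)\ge c_0^m$ and $\|\Omega_m\|_{L_4}\le C_2^m$ for all $m\ge1$. If $\hat\delta_X\le1$, then also
\[
\|\hat\Omega_m\|_{L_4}\le C_2^m,\qquad\|\hat\Omega_m-\Omega_m\|_{L_{4/3}}\le C_2^m\hat\delta_X .
\]
The same bounds hold for the weights marked with $\circ$.
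\end{lemma}

We fix $c_1\le\epsilon/(16\log C_2)$, so that
\begin{equation}\label{size}
C_2^{m_2}\le Cn^{\epsilon/16}\le C\delta^{-1/8}.
\end{equation}

\begin{lemma}\label{lem:noise}
Assume Conditions~\ref{c:model}--\ref{c:het} and $\hat\delta_X\le1$. Let $b\in\cB$ and $\|\theta-\theta^*\|_2\le M\delta$. Let either $H_\ell=Z_\ell(b)-\tau X^\T\theta$ and $H^*=e$, or $H_\ell=R_\ell(b)$ and $H^*=\hat z\{\one(\varepsilon\le0)-\tau\}$. Then $\|H_\ell\|_{L_4}\le C$ for $\ell\le\ell_1$, and
\[
\big|E\hat T[H_\bullet]-ET[H_\bullet]\big|\le C\delta\hat\delta_X,\qquad\big\|\hat T[H_\bullet]-\hat\Omega_{m_1}H^*\big\|_{L_2}\le C\delta^{1/16}.
\]
In particular $\|\hat T[H_\bullet]\|_{L_2}\le C$. The same bounds hold for the weights marked with $\circ$.
\end{lemma}

\subsection{Proof of Proposition~\ref{p:pilot}}

We follow the arguments of Belloni and Chernozhukov (2011) and Zhang et al.\ (2025). Sample splitting removes the latter's requirement $s^2\log p\lesssim n$.

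Fix $u\in\{\tau,\tau+h\}$. Let $\mathcal L_n(v)$ be the empirical check loss at $\beta(u)+v$ minus its value at $\beta(u)$, and let $\mathcal L(v)$ be its mean. By Lemma~\ref{lem:cdf},
\[
\mathcal L(v)=E\int_0^{X^\T v}\{F_u(t)-u\}\,dt\ge c\|v\|_2^2-C\|v\|_2^3 .
\]
The subgradient of $\mathcal L_n$ at zero is an average of centered sub-Gaussian vectors. Its maximum norm is at most $\lambda/2$ with probability tending to one, and then $\hat v=\hat\beta(u)-\beta(u)$ satisfies $\|\hat v\|_1\le4\sqrt s\|\hat v\|_2$. Symmetrization and contraction for exponential moments (Ledoux and Talagrand, 1991, Lemma~6.3 and Theorem~4.12) give, for any fixed $r$ and with probability at least $1-1/p$,
\[
\sup_{\|v\|_1\le r}|\mathcal L_n(v)-\mathcal L(v)|\le Cr\sqrt{\log(p)/n}.
\]
Take $r=4\sqrt sM\delta$. If $\|\hat v\|_2>M\delta$, convexity shows that $v=M\delta\hat v/\|\hat v\|_2$ satisfies $\mathcal L_n(v)\le\lambda r$. This implies $cM^2\delta^2\le CM\delta^2$, which is false for large $M$.

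Now condition on the first block. Put $\bar e=Z(\hat\beta)-\tau X^\T\theta^*$. By \eqref{bias} and Lemma~\ref{lem:cdf}, $\|E(\bar eX)\|_2\le C\delta^2\le\lambda\sqrt s/2$. Each coordinate of $\bar eX$ has bounded $\psi_{2/3}$ norm. A centered sum of at most $n$ independent such variables exceeds $C(\sqrt{nt}+t^{3/2})$ in absolute value with probability at most $2\exp(-t)$ (Kuchibhotla and Chakrabortty, 2022, Theorem~3.1). Since $\log^2p\le n$, we get $\|(\Pn-E)\bar eX\|_\infty\le\lambda/2$ with probability tending to one.

Let $v=\tau(\hat\theta-\theta^*)$ and let $S$ be the support of $\theta^*$. The optimality conditions give
\[
\Pn(X^\T v)^2\le\frac\lambda2\big(3\|v_S\|_1-\|v_{S^c}\|_1+\sqrt s\|v\|_2\big)\le2\lambda\sqrt s\|v\|_2,
\]
and hence $\|v\|_1\le5\sqrt s\|v\|_2$. Over unit vectors in this cone, the matrix deviation inequality (Vershynin, 2018, Theorem~9.1.1) bounds the expected supremum of $|\{\Pn(X^\T v)^2\}^{1/2}-(v^\T\Sigma v)^{1/2}|$ by $C\delta$. Thus $\Pn(X^\T v)^2\ge c\|v\|_2^2$ on the cone with probability tending to one, and $\|v\|_2\le C\delta$. \qed

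\subsection{Proof of Proposition~\ref{p:key}}

Define $J_\ell(y)=\int\min(y-\ell x,0)k(x)\,dx=\ell J_1(y/\ell)$. Then $J_\ell'(y)=\int_{y/\ell}^\infty k$ and $J_\ell''(y)=-k(y/\ell)/\ell$. For every fixed $q$ and all $\ell\le1$,
\begin{equation}\label{tail}
|J_\ell(y)-\min(y,0)|+|J_\ell'(y)-\one(y\le0)|\le C_q(1+|y|/\ell)^{-q}.
\end{equation}
When $\hat z>0$,
\[
Z_\ell(b)=\hat zJ_\ell\Big(\frac{Y-X^\T b}{\hat z}\Big)+\tau X^\T b,\qquad R_\ell(b)=\hat z\Big\{J_\ell'\Big(\frac{Y-X^\T b}{\hat z}\Big)-\tau\Big\}.
\]

\noindent{\sc Step 1 (Localization).}
Let $I=[\tau-h,\tau+h]$. For $u\in I$ put
\[
A(u)=\beta_V(u)-b_V,\qquad B(u)=W^\T\{\beta_W(u)-b_W\}-A(u)\hat\zeta .
\]
The function $A$ is nonrandom, $B(u)$ depends only on $W$, and
\begin{equation}\label{AB}
\cQ_u(Y|X)-X^\T b=X^\T\{\beta(u)-b\}=A(u)\hat z+B(u).
\end{equation}
Write $\beta(u)-b=(u-\tau)\eta+v$, where $\|v\|_2\le C(h^2+\delta)\le C\delta$. Then $B(u)=(u-\tau)\eta_V(\zeta-\hat\zeta)+W^\T v_W-v_V\hat\zeta$, so \eqref{eta} gives
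\begin{equation}\label{Bsize}
\sup_{u\in I}\|B(u)\|_{\psi_2}\le C\delta .
\end{equation}

Consider the event, determined by $W$,
\[
\cG=\big\{|\hat\zeta-\zeta|\le K^{-5/2}/2,\ \ |W^\T(b_W-\beta_W^*)|\le h/(4K)\big\}.
\]
Its complement has probability at most $4\exp(-c/\delta)$, which is smaller than any power of $1/n$. On $\cG$ we have $c\le\hat z\le C$ and $|X^\T(b-\beta^*)|\le h/(2K)$. By monotonicity of the quantile function, for $u\notin I$ the difference $\cQ_u(Y|X)-X^\T b$ has the sign of $u-\tau$ and magnitude at least $h/(2K)$. Moreover $h/\ell\ge n^{\epsilon/8}$ for $\ell\in\{\ell_1,\ell_2\}$.

Write conditional expectations as integrals over $u\in(0,1)$, use \eqref{tail} outside $I$, and recall that $\tau X^\T\theta^*=\int_0^\tau\cQ_u(Y|X)\,du$. On $\cG$ this gives
\begin{align*}
E\{Z_\ell(b)|X\}-\tau X^\T\theta^*&=\int_I\big\{\hat zJ_\ell(A+B/\hat z)-\one(u\le\tau)(A\hat z+B)\big\}\,du+O(n^{-3}),\\
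E\{R_\ell(b)|X\}&=\int_I\big\{\hat zJ_\ell'(A+B/\hat z)-\one(u\le\tau)\hat z\big\}\,du+O(n^{-3}).
\end{align*}

\noindent{\sc Step 2 (Removing the negative powers).}
For $g\in\{J_\ell,J_\ell'\}$, Taylor's theorem gives, on $\cG$,
\[
\hat zg(A+B/\hat z)=\hat zg(A)+g'(A)B+\sum_{l=1}^m\frac{g^{(l+1)}(A)B^{l+1}}{(l+1)!}\,\hat z^{-l}+{\rm Rem}.
\]
The coefficients in the sum depend only on $W$. By \eqref{orth}, the sum has conditional mean zero against $\Omega_m$, and also against $\Omega_m^\circ$.

We have $\|g^{(m+2)}\|_\infty\le C\ell^{-m-2}$, and \eqref{Bsize} gives $\|B^{m+2}\|_{L_2}\le(C\delta\sqrt m)^{m+2}$. With Lemma~\ref{lem:weights} and $(m+2)!\ge(m/3)^{m+2}$, we obtain, uniformly in $u\in I$,
\[
E\big|\Omega_m\,{\rm Rem}\,\one_\cG\big|\le\Big(\frac{C_3\delta}{\ell\sqrt m}\Big)^{m+2},
\]
where $C_3$ does not depend on $c_1$, $C_1$ or $\nu$. For $\ell=\ell_1$ and $m\ge m_1$, this is at most $(C_3n^{-\epsilon/8})^{m_1+2}=O(n^{-1})$. For $(\ell,m)=(\ell_2,m_2)$, it is at most $n^{-1}$ once $C_1\ge C_3\exp(1/c_1)/\sqrt{c_1}$.

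The remaining terms are affine in $V$:
\begin{align*}
\cA_\ell^Z&=\int_I\big\{\hat zJ_\ell(A)+J_\ell'(A)B-\one(u\le\tau)(A\hat z+B)\big\}\,du,\\
\cA_\ell^R&=\hat z\int_I\{J_\ell'(A)-\one(u\le\tau)\}\,du+\int_IJ_\ell''(A)B\,du .
\end{align*}
These functions and the scores have $L_2$ norm $O(n)$. By H\"older's inequality and \eqref{size}, the event $\cG^c$ and the $O(n^{-3})$ errors contribute $O(n^{-1})$.

Let $H_\ell$ be $Z_\ell(b)-\tau X^\T\theta^*$ or $R_\ell(b)$, with affine part $\cA_\ell$. For each of the three pairs $(\ell,m)$ in \eqref{twoscale}, \eqref{orth} now yields $E(\Omega_mH_\ell)=E(\omega\cA_\ell)+O(n^{-1})$. The main term does not depend on $m$, so the two terms with $\ell_1$ cancel:
\begin{equation}\label{affine}
E\,T[H_\bullet]=E(\omega\cA_{\ell_2})+O(n^{-1}).
\end{equation}
In the same way, $E\,T^\circ[R_\bullet(b)]$ equals the slope of $\cA_{\ell_2}^R$ in $V$, up to $O(n^{-1})$. This proves \eqref{k1} with
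\[
\Delta(b_V)=\int_I\big[J_{\ell_2}'\{\beta_V(u)-b_V\}-\one(u\le\tau)\big]\,du .
\]

\noindent{\sc Step 3 (Evaluating the affine parts).}
Let $\ell=\ell_2$. On $I$ we have $A'\ge\kappa/2$. Hence $A$ has an inverse $u(x)$ on $A(I)\supset[-ch,ch]$, with $\nu$ bounded derivatives. Put $u_0=u(0)$, so that $|u_0-\tau|\le C\delta$, and
\[
\varphi(x)=\{\beta(u(x))-\beta(u_0)\}u'(x).
\]
Then $u'(x)$ is a polynomial plus $O(|x|^{\nu-1})$. In Euclidean norm, $\varphi(x)$ is a polynomial without constant term plus $O(|x|^\nu)$. These polynomials have bounded degree and coefficients.

Define $k_0(x)=J_1(x)-xJ_1'(x)$ and $k_1(x)=J_1'(x)-\one(x\le0)$. Both decay faster than any power. Integration by parts gives, for all $i\ge0$,
\[
\int x^ik_0=-\frac1{i+1}\int x^{i+2}k=0,\qquad\int x^ik_1=\frac1{i+1}\int x^{i+1}k=0 .
\]
Consequently, if $f$ is a polynomial as above plus $O(|x|^r)$, then
\begin{equation}\label{kernel}
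\int_{A(I)}\chi(x/\ell)f(x)\,dx=O(\ell^{r+1})\qquad\text{for }\chi\in\{k_0,k_1\}.
\end{equation}
Extending the integral of the polynomial to $\mathbb R$ costs less than any power of $1/n$, because $h/\ell\ge n^{\epsilon/8}$. The bound \eqref{kernel} also holds for $\chi=k$ if the polynomial has no constant term.

Changing variables to $x=A(u)$ gives
\begin{align}
\Delta(b_V)&=u_0-\tau+\int_{A(I)}k_1(x/\ell)u'(x)\,dx=u_0-\tau+O(\ell^\nu),\label{Delta}\\
\Delta'(b_V)&=\frac1\ell\int_{A(I)}k(x/\ell)u'(x)\,dx=u'(0)+O(\ell^{\nu-1})=1/\eta_V+O(\delta).\notag
\end{align}
Since $u_0=\tau$ when $b_V=\beta_V^*$, this proves \eqref{k0}. Write $\Delta=\Delta(b_V)$, and note that $|\Delta|\le C\delta$.

Eliminating $B$ by \eqref{AB}, we obtain
\[
\cA_\ell^Z=\hat z\ell\int_{A(I)}k_0(x/\ell)u'(x)\,dx+X^\T w,\qquad w=\int_I\{J_\ell'(A)-\one(u\le\tau)\}\{\beta(u)-b\}\,du .
\]
The first term is $O(\ell^{\nu+1})$ by \eqref{kernel}. For the second,
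\[
w=\Delta\cdot\{\beta(u_0)-b\}+\int_\tau^{u_0}\{\beta(u)-\beta(u_0)\}\,du+\int_{A(I)}k_1(x/\ell)\varphi(x)\,dx .
\]
By \eqref{kernel} and \eqref{Delta}, $\|w\|_2\le C\{\delta|\Delta|+(u_0-\tau)^2+\ell^{\nu+1}\}\le C(\delta|\Delta|+\ell^{\nu+1})$. Together with \eqref{affine}, this proves \eqref{k3}.

Similarly,
\begin{align*}
\cA_\ell^R={}&\hat z\Big\{\Delta+\frac1\ell\int_{A(I)}k(x/\ell)\,xu'(x)\,dx\Big\}\\
&+X^\T\Big[\Delta'(b_V)\{b-\beta(u_0)\}-\frac1\ell\int_{A(I)}k(x/\ell)\varphi(x)\,dx\Big].
\end{align*}
Both normalized integrals are $O(\ell^\nu)$, and $\|\beta(u_0)-\beta^*\|_2\le C(|\Delta|+\ell^\nu)$. Now \eqref{proj} and \eqref{affine} give \eqref{k2}. \qed

\subsection{Proof of Theorem~\ref{t:upper}}

Work on the event that \eqref{pilot} holds and $\hat\delta_X\le1$. Put $r_n=n^{-1/2}+\delta\delta_X$, which is $o(\delta)$. Each update uses new data, so we may condition on its input and apply Chebyshev's inequality. By \eqref{proj}, \eqref{orth} and Lemma~\ref{lem:weights}, on any new block or on the evaluation half,
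\begin{equation}\label{denom}
\Pn(\hat\Omega_{m_1}X_j)=\sigma_\omega^2+O_p(\delta_X+n^{-1/2}).
\end{equation}

\noindent{\sc Step 1 (The coefficient of $V$).}
Suppose the current $b$ lies in $\cB$. By \eqref{k1} and Lemma~\ref{lem:noise}, $\Pn\hat T^\circ[R_\bullet(b)]=\Delta(b_V)+O_p(r_n)$. By \eqref{k0} and \eqref{eta}, $\hat\eta_V\Delta'=1+O(h)$ on $\cB$. The updated value therefore satisfies
\[
|b_V^+-\beta_V^*|\le Ch|b_V-\beta_V^*|+O_p(\ell_2^\nu+r_n)=o_p(\delta).
\]
So the iterates stay in $\cB$ with probability tending to one. The mean value theorem then gives $|\Delta(b_V^+)|\le Ch|\Delta(b_V)|+O_p(r_n)$. Since $m_1$ is fixed and $h^{m_1}\le n^{-2}$,
\begin{equation}\label{check}
\Delta(\check\beta_V)=O_p(r_n),\qquad\check\beta_V-\beta_V^*=O_p(\ell_2^\nu+r_n).
\end{equation}

\noindent{\sc Step 2 (The ES coefficient).}
Let $\theta^\circ$ be $\hat\theta$ with its $j$th entry replaced by $\theta_j^*$. The quantity \eqref{new} minus $\theta_j^*$ equals
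\[
\Pn\hat T[Z_\bullet(\check\beta)-\tau X^\T\theta^\circ]\big/\{\tau\,\Pn(\hat\Omega_{m_1}X_j)\}.
\]
By \eqref{proj} and \eqref{orth}, $E\{\Omega_{m_1}X^\T(\theta^\circ-\theta^*)\}=0$. Hence \eqref{k3}, \eqref{check} and Lemma~\ref{lem:noise} show that the conditional mean of the numerator is
\[
O_p\big(\delta r_n+\ell_2^{\nu+1}+n^{-1}+\delta\delta_X\big)=o_p(n^{-1/2})+O_p(\ell_2^{\nu+1}+\delta\delta_X).
\]

Lemma~\ref{lem:weights} and the inequality $\|f\|_{L_2}^2\le\|f\|_{L_{4/3}}\|f\|_{L_4}$ give $\|\hat\Omega_{m_1}-\Omega_{m_1}\|_{L_2}=o_p(1)$. The weight $\Omega_{m_1}$ is a polynomial of fixed degree in the bounded variable $\hat\zeta$, so $\|\Omega_{m_1}-\Omega^*\|_{L_2}\le Ch$ by \eqref{eta}. Since $E(e^2|X)\le C$, Lemma~\ref{lem:noise} yields
\begin{equation}\label{L2}
\big\|\hat T[Z_\bullet(\check\beta)-\tau X^\T\theta]-\Omega^*e\big\|_{L_2}=o_p(1)\qquad\text{for }\theta\in\{\theta^\circ,\hat\theta\}.
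\end{equation}
As $E(\Omega^*e)=0$, the centered numerator is $\Pn(\Omega^*e)+o_p(n^{-1/2})$. Using \eqref{denom} and averaging over the two halves proves the first claim.

\medskip\noindent{\sc Step 3 (The quantile coefficient).}
The case $X_j=V$ is \eqref{check}. Otherwise, the update \eqref{qupdate} leaves $b_V=\check\beta_V$ unchanged. By \eqref{k2}, \eqref{denom}, \eqref{check} and Lemma~\ref{lem:noise},
\[
|b_j^+-\beta_j^*|\le O_p(h+\delta_X)|b_j-\beta_j^*|+O_p(\ell_2^\nu+r_n)\le O_p(h)|b_j-\beta_j^*|+O_p(\ell_2^\nu+r_n),
\]
where the second inequality uses $|b_j-\beta_j^*|\le2M\delta$. The iterates again stay in $\cB$ with probability tending to one, and $m_1$ updates give the second claim. \qed

\subsection{Proof of Theorem~\ref{t:clt}}

Lemma~\ref{lem:weights} and \eqref{orth} also apply to $\Omega^*$. Since $E(e^4|X)\le C$, we have $E(\Omega^*e)^4\le C$. Given $X$, the variable $\varepsilon_-$ equals zero with probability at least $1-\tau$, and is at most $-h_0/K$ with probability at least $\tau-h_0$. Thus $E(e^2|X)\ge c$. Also $\sigma_\omega^4=\{E(\Omega^*X_j)\}^2\le KE(\Omega^*)^2$. It follows that $c\le\sigma_n^2\le C$.

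Consistency of $\hat\sigma$ follows from \eqref{denom}, \eqref{L2} and the fourth moment bound. Under the two growth conditions, the remainder in Theorem~\ref{t:upper} is $o_p(n^{-1/2})$, and Lyapunov's theorem completes the proof. \qed

\subsection{Proof of Theorem~\ref{t:lower}}

Let $X=(V,1,D,G^\T)^\T$ have independent components: $V$ is uniform on $[-1,1]$, $D=X_j$ is uniform on $\{-1,1\}$, and $G\sim\mathcal N(0,{\rm I}_{p-3})$. We use models
\[
Y=G^\T b+\sigma\xi,\qquad\xi\text{ independent of }X,
\]
where $\sigma\in[1,6]$ is affine in $(D,V)$. If $\sigma$ has coefficient $\sigma_D$ on $D$, then $\theta_j^*=\sigma_D\cS_\tau(\xi)$ and $\beta_j^*=\sigma_D\cQ_\tau(\xi)$. Write $\phi$ for the standard normal density and $q=\Phi^{-1}(\tau)$.

We use Le Cam's method. Suppose the parameter is constant on each of two families in $\mathcal P(s,\kappa)$, and two mixtures of the sample laws over these families have total variation distance at most $1/3$. Then $\MM$ is at least half the difference of the two parameter values. It suffices to obtain each term of the bounds separately. The term $n^{-1/2}$ follows by comparing $Y=\vartheta D+(3+D+V)\xi$ for $\vartheta\in\{0,cn^{-1/2}\}$ and normal $\xi$.

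Put $\bar s=s-3$ and $\bar p=p-3$. For $r>0$, let $\Pi_r$ be the law of the vector $b$ that equals $\sqrt{r/\bar s}$ on a uniformly chosen set of $\bar s$ coordinates and is zero elsewhere. If two such vectors share $N$ nonzero coordinates, then $b^\T b'=rN/\bar s$. For independent draws,
\begin{equation}\label{overlap}
E\binom Nl\le\binom{\bar s}{l}\Big(\frac{\bar s}{\bar p}\Big)^l .
\end{equation}

\noindent{\sc Step 1 (Weak heterogeneity).}
We hide a sparse signal in the noise variance, as in Ingster, Tsybakov and Verzelen (2010). Let $\xi$ be standard normal, $\sigma=3+D+\kappa V$, and $r=c\min\{\delta^2,1/(\kappa\sqrt n)\}$. Consider
\[
P_b:\ Y=G^\T b+\sigma\xi,\qquad P_*:\ Y=\sqrt{\sigma^2+r}\,\xi,\qquad\bar P:\ Y=\big\{\sqrt{(3+D)^2+r}+\kappa V\big\}\xi .
\]
Because $D$ is binary, the scale under $\bar P$ is affine in $(D,V)$. Under $P_b$ and $\bar P$ we have $\beta_V'(\tau)=\kappa/\phi(q)\ge\kappa$, and both laws belong to $\mathcal P(s,\kappa)$. Their values of $\theta_j^*$ differ by
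\[
\frac{\phi(q)}\tau\Big|1-\frac{\sqrt{16+r}-\sqrt{4+r}}2\Big|\asymp r .
\]

The function $\sqrt{x^2+r}-x$ is $(r/2)$-Lipschitz on $[1,\infty)$. So the scales under $P_*$ and $\bar P$ differ by at most $\kappa r/2$, and ${\rm KL}(P_*^n,\bar P^n)\le Cn\kappa^2r^2\le Cc^2$.

Given $(D,V)$, the pair $(G,Y)$ is Gaussian under $P_b$ with cross-covariance $b$, and $P_*$ is the product of its marginals. For $L_b=dP_b/dP_*$, Mehler's formula gives
\[
E_*(L_bL_{b'}|D,V)=\Big(1-\frac{b^\T b'}{\sigma^2+r}\Big)^{-1}\le\exp(2rN/\bar s).
\]
Expanding $\exp(2nrN/\bar s)$ by the binomial theorem and using \eqref{overlap},
\[
1+\chi^2\Big(\int P_b^n\,d\Pi_r,\ P_*^n\Big)\le\exp\Big\{\frac{\bar s^2}{\bar p}\exp(2nr/\bar s)\Big\}.
\]
For $c\le1/24$ we have $\exp(2nr/\bar s)\le p^{1/6}$, while $\bar s^2\le p^{2/3}$. The right side therefore tends to one. For small $c$, the mixture is within total variation distance $1/3$ of $\bar P^n$. This gives the middle term.

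\medskip\noindent{\sc Step 2 (A perturbation of the error density).}
The unlearned part of $G^\T b$ acts as Gaussian measurement error, a viewpoint used for prediction errors by El Karoui and Purdom (2018). We use an oscillating perturbation of the kind familiar from deconvolution (Fan, 1991).

Let $\sigma=3+D+V$, $r=c\bar s\log(p)/n$ and $\Xi=(2000\log(n)/r)^{1/2}$, so that $\Xi^{-1}\asymp\delta/\sqrt{\log n}$. For a small constant $a>0$, put
\[
\Psi(x)=a\,\Xi^{-\nu-1}\exp\{-(x-q)^2\}\cos\{\Xi(x-q)\},\qquad f_0=\phi,\qquad f_1=\phi+\Psi'' .
\]
We have $|\Psi^{(i)}|\le Ca\phi$ for $i\le\nu+1$. Thus $f_1$ is a density, and for $f\in\{f_0,f_1\}$,
\begin{equation}\label{fbound}
\phi/2\le f\le2\phi<1,\qquad|f'(x)|\le C(1+|x|)\phi(x).
\end{equation}
Both quantile functions have $\nu$ bounded derivatives on $\cU$, and first derivative at least one. The models with $\xi\sim f_0$ or $\xi\sim f_1$, and with $b$ in the support of $\Pi_r$, therefore belong to $\mathcal P(s,1)\subset\mathcal P(s,\kappa)$.

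Since $\Psi'(q)=0$, both densities have $\tau$th quantile $q$. The identity $\tau\cS_\tau(\xi)=\tau q-\int_{-\infty}^qP(\xi\le x)\,dx$ shows that the two values of $\theta_j^*$ differ by $a\Xi^{-\nu-1}/\tau$. For the quantile bound, replace the cosine by a sine. The distribution functions then differ by $a\Xi^{-\nu}$ at $q$, so the two values of $\beta_j^*$ differ by at least $a\Xi^{-\nu}$. In either case it remains to show that the two mixtures over $b\sim\Pi_r$ are close.

\medskip\noindent{\sc Step 3 (The posterior remains spread out).}
Let $\mathbb M_i$ be the law of the sample when $b\sim\Pi_r$, the first $i$ errors have density $f_1$, and the others have density $f_0$. Let $\mathcal O$ be all observations except the $i$th. The law of $(b,\mathcal O,X_i)$ is the same under $\mathbb M_{i-1}$ and $\mathbb M_i$. Draw $b'$ from the posterior of $b$ given $\mathcal O$, so that $b$ and $b'$ are independent posterior draws given $\mathcal O$. We claim that their overlap satisfies
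\begin{equation}\label{spread}
P(N>\bar s/2)\le n^{-10}.
\end{equation}

By \eqref{fbound} and the Cauchy--Schwarz inequality,
\[
\int\frac{f(y-t)^2}{f(y)}\,dy\le1+t^2\sup_{|x|\le|t|}\int\frac{f'(y-x)^2}{f(y)}\,dy\le1+Ct^2\exp(2t^2).
\]
Take $t=G^\T b/\sigma$ and integrate over $X$, recalling that $r\to0$. The likelihood ratio of $\mathcal O$ under $b$, relative to $b=0$ with the same error densities, has second moment at most $(1+Cr)^n\le\exp(Cnr)$.

Suppose instead that $\mathcal O$ is generated with coefficient zero, independently of $b$, and that $b'$ is obtained from $\mathcal O$ by the same rule. Then $b$ and $b'$ are independent, and \eqref{overlap} bounds the probability of $N>\bar s/2$ by $2^{\bar s}(\bar s/\bar p)^{\bar s/2}\le p^{-\bar s/4}$. A change of measure and the Cauchy--Schwarz inequality give
\[
P(N>\bar s/2)\le\exp(Cnr/2)\,p^{-\bar s/8}\le p^{-\bar s/10}
\]
for small $c$. Since $\bar s\to\infty$ and $p\ge n$, \eqref{spread} follows.

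\medskip\noindent{\sc Step 4 (Changing one observation).}
Given $(\mathcal O,X_i)$, the densities of $Y_i$ under $\mathbb M_i$ and $\mathbb M_{i-1}$ differ by
\[
g_i(y)=E\big[\sigma_i^{-1}\Psi''\{(y-G_i^\T b)/\sigma_i\}\,\big|\,\mathcal O,X_i\big].
\]
Let $\Lambda$ be the Fourier transform of $\Psi''$. The vector $G_i$ is independent of $(b,b',\mathcal O,\sigma_i)$. Plancherel's theorem and integration over $G_i$ give
\[
E\int g_i^2=\frac1{2\pi}\int E|\Lambda(\sigma_it)|^2\cdot E\exp\big(-t^2\|b-b'\|_2^2/2\big)\,dt .
\]

For $|x|\le\Xi/2$ we have $|\Lambda(x)|\le C\Xi^{-1}\exp(-\Xi^2/16)$. So the region $|\sigma_it|\le\Xi/2$ contributes $O(n^{-10})$. Elsewhere $|t|>\Xi/10$, because $\sigma_i\le5$. Since $\|b-b'\|_2^2\ge r$ when $N\le\bar s/2$, the second factor there is at most $n^{-10}+\exp(-\Xi^2r/200)=2n^{-10}$. As $\int|\Lambda|^2\le C$, we conclude that $E\int g_i^2\le Cn^{-10}$.

Under both laws, $P(|Y_i|>n)\le Cn^{-2}$. Hence
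\[
E\int|g_i|\le\Big(2n\,E\int g_i^2\Big)^{1/2}+Cn^{-2}\le Cn^{-2}.
\]
Summing over $i$ shows that the total variation distance between $\mathbb M_0$ and $\mathbb M_n$ is $O(1/n)$. This gives the last term in both bounds. \qed

\subsection{Proof of Corollary~\ref{cor}}

All lower bounds follow from Theorem~\ref{t:lower}. For the upper bound in (i), evaluate \eqref{old} on the evaluation half with the true $\omega$. Proposition~\ref{p:pilot} does not use $\kappa$. By \eqref{bias}, \eqref{proj} and Lemma~\ref{lem:cdf}, the variable $\omega\{Z(\hat\beta)-\tau X^\T\theta^\circ\}$ has conditional mean $O(\delta^2)$ and bounded variance on the event \eqref{pilot}. The error is therefore $O_p(n^{-1/2}+\delta^2)$.

The upper bounds in (ii) are Theorem~\ref{t:upper} with $\delta_X=0$. Sufficiency in (iii) follows from (ii), since $\mathcal P(s,\kappa)$ decreases in $\kappa$. If either condition in (iii) fails, then $\sqrt n$ times the second or third term of the lower bound diverges along a subsequence. \qed

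\section{Proof of Technical Lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:cdf}}

For $|t|<h_0/(2K)$, the function $F_u$ is the inverse of $u'\mapsto X^\T\{\beta(u')-\beta(u)\}$. This map has first derivative in $[1/K,K]$ and second derivative bounded by $K$. Both bounds follow from Taylor's theorem. For larger $|t|$ they hold because $0\le F_u\le1$. \qed

\subsection{Proof of Lemma~\ref{lem:weights}}

We use the Remez inequality (Borwein and Erd\'elyi, 1995, Theorem~5.1.1). It implies that a polynomial $f$ of degree at most $d$ satisfies $\sup_{[-1,1]}|f|\le(8/|S|)^d\sup_S|f|$ for every measurable $S\subset[-1,1]$ of Lebesgue measure $|S|>0$.

Let $f$ have degree at most $m+1$ and coefficient vector $v$. The set $S=\{x\in[-1,1]:f(x)^2\le2v^\T\Gamma_mv\}$ has $\mu_W(S)\ge1/2$ by Markov's inequality, so $|S|\ge1/(2K)$. The Chebyshev coefficients of $f$ are at most $2\sup_{[-1,1]}|f|$ in absolute value. The absolute monomial coefficients of the $i$th Chebyshev polynomial sum to at most $3^i$. Therefore
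\[
\|v\|_2\le3^{m+2}\sup_{[-1,1]}|f|\le3^{m+2}(16K)^{m+1}(2v^\T\Gamma_mv)^{1/2}.
\]
This proves $\lambda_{\min}(\Gamma_m)\ge c_0^m$.

The $i$th moments of $\hat\mu_W$ and $\mu_W$ differ by at most $i\,\mathcal W$, where $\mathcal W=\mathcal W(\hat\mu_W,\mu_W)$. Raising the eigenvalues is the Frobenius projection onto a convex set containing $\Gamma_m$, so it does not increase the error. Hence $|\pi_i|+|\hat\pi_i|\le C^m$ and $|\hat\pi_i-\pi_i|\le C^m\mathcal W$.

Write $\omega=X^\T g$ and $\hat\omega=X^\T\hat g$. For $i=0,1$, we have $a_i=g_VE(V^{i+1}|W)+W^\T g_W\,E(V^i|W)$. Since $\hat z$ and $\hat\zeta$ are bounded,
\begin{align*}
|\Omega_m|&\le C^m(1+|W^\T g_W|),\qquad|\hat\Omega_m|\le C^m(1+|W^\T\hat g_W|),\\
|\hat\Omega_m-\Omega_m|&\le C^m\big\{(1+|W^\T g_W|)\mathcal W+|\hat g_V-g_V|+|W^\T(\hat g_W-g_W)|\big\}.
\end{align*}
Condition~\ref{c:design} and H\"older's inequality give the claims. The case $(a_0,a_1)=(0,1)$ is immediate. \qed

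\subsection{Proof of Lemma~\ref{lem:noise}}

Let $t=X^\T(b-\beta^*)$ and $\ell\le\ell_1$. For the ES score, Lipschitz continuity gives $\|H_\ell-H^*\|_{L_4}\le C(\delta+\ell)$. For the quantile score, Minkowski's inequality and Lemma~\ref{lem:cdf} give
\[
\|H_\ell-H^*\|_{L_4}\le C\int\big\{E|F(t+\ell\hat zx)-\tau|\big\}^{1/4}|k(x)|\,dx\le C(\delta+\ell)^{1/4}.
\]
In both cases the norm is at most $C\delta^{3/16}$. By Lemma~\ref{lem:weights} and \eqref{size},
\[
\big\|\hat T[H_\bullet]-\hat\Omega_{m_1}H^*\big\|_{L_2}\le C(1+\delta^{-1/8})\delta^{3/16}\le C\delta^{1/16}.
\]

Next, \eqref{bias}, Lemma~\ref{lem:cdf} and $\int xk(x)\,dx=0$ give
\[
E\{Z_\ell(b)|X\}=\tau X^\T\theta^*+O(t^2+\ell^2),\qquad E\{R_\ell(b)|X\}=\hat zt/X^\T\eta+O(t^2+\ell^2).
\]
Thus $\|E(H_{\ell_1}|X)\|_{L_4}\le C\delta$ and $\|E(H_{\ell_2}-H_{\ell_1}|X)\|_{L_4}\le C\delta^{3/2}$. The weights are functions of $X$, so H\"older's inequality yields
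\[
\big|E\hat T[H_\bullet]-ET[H_\bullet]\big|\le C\hat\delta_X\big(\delta+\delta^{-1/8}\delta^{3/2}\big)\le C\delta\hat\delta_X .
\]
The argument for the weights marked with $\circ$ is identical. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barendse, S. (2020). Efficiently weighted estimation of tail and interquantile expectations. Working paper.

Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. \emph{Ann. Statist.} 39.

Belloni, A., Chernozhukov, V. and Kato, K. (2019). Valid post-selection inference in high-dimensional approximately sparse quantile regression models. \emph{J. Amer. Statist. Assoc.} 114.

Beran, R. and Hall, P. (1992). Estimating coefficient distributions in random coefficient regressions. \emph{Ann. Statist.} 20.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem. Preprint.

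Borwein, P. and Erd\'elyi, T. (1995). \emph{Polynomials and Polynomial Inequalities}. Springer.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21.

Dimitriadis, T. and Bayer, S. (2019). A joint quantile and expected shortfall regression framework. \emph{Electron. J. Stat.} 13.

El Karoui, N. and Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. \emph{J. Mach. Learn. Res.} 19.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.} 19.

Fissler, T. and Ziegel, J. F. (2016). Higher order elicitability and Osband's principle. \emph{Ann. Statist.} 44.

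Gneiting, T. (2011). Making and evaluating point forecasts. \emph{J. Amer. Statist. Assoc.} 106.

Hausman, J., Liu, H., Luo, Y. and Palmer, C. (2021). Errors in the dependent variable of quantile regression models. \emph{Econometrica} 89.

He, X., Tan, K. M. and Zhou, W.-X. (2023). Robust estimation and inference for expected shortfall regression with many regressors. \emph{J. R. Stat. Soc. B} 85.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. \emph{Electron. J. Stat.} 4.

Javanmard, A. and Montanari, A. (2018). Debiasing the lasso: optimal sample size for Gaussian designs. \emph{Ann. Statist.} 46.

Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.

Kuchibhotla, A. K. and Chakrabortty, A. (2022). Moving beyond sub-Gaussianity in high-dimensional statistics: applications in covariance estimation and linear regression. \emph{Inf. Inference} 11.

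Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. \emph{Proc. ICML}.

Rao, H., Weng, T., Jiang, Y. and Guo, X. (2026). Renewable high-dimensional expected shortfall regression. arXiv:2608.01115.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Wang, Y., Peng, L., Yu, Y. and Lian, H. (2026). Robust online estimation and inference for high-dimensional expected shortfall regression with streaming data. arXiv:2612.03673.

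Zhang, S., He, X., Tan, K. M. and Zhou, W.-X. (2025). High-dimensional expected shortfall regression. \emph{J. Amer. Statist. Assoc.}; arXiv:2307.02695.

}
\end{document}
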